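\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{conddes}{Design Restriction}
\newtheorem{des}{Design}
\newtheorem{hyp}{Assumption}

\newcommand{\ind}[1]{1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DID}{\text{DID}}
\newcommand{\CI}{\text{CI}}
\newcommand{\TV}{\text{TV}}
\newcommand{\est}{\widehat{\delta}_\ell}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\qed}{\hfill$\square$}

\title{Inference on Intertemporal Treatment Effects:\\ Necessary and Sufficient Conditions on the Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inference on event-study effects, conditional on the design, with a general treatment whose lags may matter. The existing limit theorem requires finitely many period-one treatments and a large cohort of last switchers. We remove both requirements. When trends have bounded variation in the period-one treatment, we give, for every rate, an explicit condition on the design that is necessary and sufficient for some valid confidence interval to shrink at that rate. An extension of the usual difference-in-differences estimator attains every feasible rate, and is asymptotically normal whenever the parametric rate is feasible. With i.i.d.\ groups and weak overlap, our intervals have exact asymptotic coverage, whatever the treatment paths.
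\end{abstract}

\section{Introduction}

We consider inference on event-study effects in a panel of $G$ groups and $T$ periods. The treatment $D_{g,t}$ can take many values and move up or down, and the outcome $Y_{g,t}$ can respond to its lags. \citet{dCDH}, hereafter dCDH, estimate $\delta_\ell$, the average effect among $N$ switchers of having been away from their status quo for $\ell$ periods. Their estimator $\DID_\ell$ compares each switcher with groups that started from exactly the same treatment and have not left it yet. Their Theorem 1 shows that, conditional on the design, $\DID_\ell$ is consistent and asymptotically normal, and that a cohort-based confidence interval is asymptotically valid.

\medskip
That theorem limits the design in three ways. First, the period-one treatments that enter the estimator must take finitely many values. This excludes continuously distributed taxes, tariffs or prices, as well as designs with many small cohorts. Second, at each of those values, the last groups to switch must be at least proportional in number to the switchers. Third, coverage is shown to be exact only if groups are i.i.d.\ and a group's entire treatment path is determined by its starting value and by the date and direction of its first change.

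\medskip
In this paper, we determine exactly which designs allow for valid inference. We keep dCDH's assumptions on the outcomes. When groups with different period-one treatments are compared, we also assume that the status-quo trend has bounded variation in that treatment. No bound on that variation has to be known. The answer involves two counting statistics. The first, $\kappa$, is essentially the largest number of switchers per control in an interval of period-one treatments. The second, $\chi(\theta)$, is a chi-square distance between switchers and controls that only uses intervals with more than $\theta$ switchers. Our main result, Theorem \ref{thm:iff}, implies that a uniformly valid confidence interval of length $O_P(N^{-1/2})$ exists, by any method, if and only if
\begin{equation}\label{eq:rootN}
\kappa=o(\sqrt N)\qquad\text{and}\qquad \chi(\theta_G)=O(N)\ \text{ for some }\theta_G=o(\sqrt N).
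\end{equation}
The theorem gives the corresponding equivalence at every other rate. We also give the answer when trends are only assumed to be bounded.

\medskip
Sufficiency is constructive. We weight the controls so that their distribution of period-one treatments stays within some tolerance of that of the switchers. With zero tolerance, the resulting estimator is $\DID_\ell$. Theorem \ref{thm:main} bounds, in every design and sample size, its distance to normality and the coverage error of a leave-one-out confidence interval. Those bounds vanish under \eqref{eq:rootN}, and they imply dCDH's theorem. For $\DID_\ell$ itself, they yield a necessary and sufficient condition for asymptotic normality.

\medskip
Finally, we turn to i.i.d.\ groups. The period-one treatment may have any distribution, and overlap is only required in a square-integrable sense. Our interval then has exact asymptotic coverage, with no restriction on treatment paths. With the smallest feasible tolerance, the estimator involves no tuning parameter and no first-step regression. Yet it is asymptotically equivalent to the doubly-robust estimator that knows the trends and the switching probabilities.

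\medskip
Section \ref{sec:setup} presents the framework. Section \ref{sec:est} defines the estimators and gives the finite-sample bounds. Section \ref{sec:iff} characterizes the designs where inference is possible, and Section \ref{sec:iid} covers i.i.d.\ groups. All proofs are in the Appendix.

\subsection*{Related literature}

The closest result is dCDH's Theorem 1. Their web appendix outlines parametric estimators for continuous period-one treatments, whose asymptotic distribution is not derived \citep[see the discussion in][]{stayers}. \citet{package} refine dCDH's variance estimator to accommodate small cohorts and several treatment changes, still with finitely many cohorts. With a binary treatment, \citet{BJS} prove asymptotic normality conditional on the design under sufficient conditions on the estimator's weights, and propose conservative variance estimators, including a leave-one-out version. The probabilistic part of our Theorem \ref{thm:main} follows that approach. Centering on similar units to obtain exact coverage is an idea of \citet{AI}.

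\medskip
Another literature assumes i.i.d.\ sampling. \citet{stayers} propose doubly-robust estimators for continuous period-one treatments, allowing for effects up to a pre-specified lag, under strict overlap and rate conditions on first-step estimators. \citet{CSX} derive efficient estimators for binary, staggered treatments with covariates. Under i.i.d.\ sampling, smooth switching probabilities can compensate for rough trends \citep[see][]{NR}. We do not restrict the smoothness of those probabilities, and our Theorems \ref{thm:main} and \ref{thm:iff} need no model of treatment assignment.

\medskip
Minimum-variance weights under balance constraints are studied by \citet{Zub} and \citet{Kallus}. \citet{HW} show that related weights converge to the density ratio under square integrability. Our program is a version of the taut-string problem \citep{MvdG,DK}, whose optimality conditions we use. Building on \citet{Donoho}, \citet{AK} derive optimal intervals conditional on the design, for a known smoothness bound and Gaussian errors, and give sufficient conditions for their validity with other errors. Our lower bounds use two-point arguments as in that literature, together with the rare-shock argument of \citet{BS}. Our contribution is the explicit necessary and sufficient condition on the design, when neither the smoothness bound nor the error distributions are known.

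\section{Setup, design, and identifying assumptions}\label{sec:setup}

\subsection{Setup}

\paragraph{Treatments and outcomes.} Let $\bm D_g=(D_{g,1},...,D_{g,T})$, and let $\bm D$ collect the paths of all groups. Potential outcomes are denoted by $Y_{g,t}(d_1,...,d_T)$, and the observed outcomes $Y_{g,t}=Y_{g,t}(\bm D_g)$ are stacked in $\bm Y_g$. We write $X_g=D_{g,1}$ for the period-one treatment and $Y^0_{g,t}=Y_{g,t}(X_g,...,X_g)$ for the status-quo outcome. Except when we discuss i.i.d.\ groups, probabilities are conditional on $\bm D$, which we treat as fixed. Limits are taken as $G\to\infty$, with $T$ fixed.

\paragraph{Switchers and controls.} Let $F_g$ be the first period with $D_{g,t}\neq X_g$, and let $S_g$ be the sign of $D_{g,F_g}-X_g$. If there is no such period, $F_g=T+1$ and $S_g=0$. Fix a horizon $\ell\ge1$ and a non-empty set $\mathcal A$ of groups with $F_g-1+\ell\le T$, chosen on the basis of the design. Let $N=\#\mathcal A$ and $\mathcal F=\{F_g:g\in\mathcal A\}$. For a date $f$, define
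$$A_{g,f}=S_g\ind{g\in\mathcal A,F_g=f},\qquad C_{g,f}=\ind{F_g>f-1+\ell},\qquad Z_{g,f}=Y_{g,f-1+\ell}-Y_{g,f-1}.$$
Groups with $A_{g,f}\ne0$ are the switchers of date $f$, and groups with $C_{g,f}=1$ are its controls. dCDH take $\mathcal A=\mathcal A^{\text{ex}}$, the set of groups $g$ for which some $g'$ has $X_{g'}=X_g$ and $F_{g'}>F_g-1+\ell$. That set is empty if period-one treatments are all distinct.

\subsection{Design}

We maintain a single restriction on the design.
\begin{conddes}\label{dr}
Every date $f\in\mathcal F$ has at least one control.
\end{conddes}

\paragraph{Two design statistics.} For an interval $I\subset\mathbb R$, possibly reduced to a point, let
$$s_f(I)=\sum_{g:X_g\in I}A_{g,f},\qquad n_f(I)=\sum_{g:X_g\in I}C_{g,f}$$
be the net number of switchers and the number of controls in $I$. For $\theta\ge0$, let
$$\kappa=\max_{f\in\mathcal F}\max_I\frac{|s_f(I)|}{1+n_f(I)},\qquad
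\chi(\theta)=\max_{f\in\mathcal F}\max_{\mathcal I}\sum_{I\in\mathcal I}\frac{s_f(I)^2}{n_f(I)}.$$
Here, $\mathcal I$ ranges over the families of disjoint intervals that all satisfy $|s_f(I)|>\theta$. An empty sum is zero, and a term with $n_f(I)=0$ is infinite.

\paragraph{Some designs outside of dCDH's theorem.} In these examples, all switchers increase their treatment, at the same date.
\begin{des}\label{des:pairs}
(Many small cohorts) Each period-one treatment is shared by one switcher and one control.
\end{des}
\begin{des}\label{des:few}
(Scarce controls) $N$ switchers and $n=o(N)$ controls share one period-one treatment.
\end{des}
\begin{des}\label{des:cont}
(Continuous period-one treatment) The $X_g$ are all distinct.
\end{des}
\begin{des}\label{des:alt}
(Local imbalance) The ordered period-one treatments alternate between values with $k$ switchers and one control, and values with $k$ controls only, where $k\to\infty$.
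\end{des}

\subsection{Identifying assumptions}

\begin{hyp}\label{hyp:na}
(No anticipation) $Y_{g,t}(d_1,...,d_T)$ does not depend on $(d_{t+1},...,d_T)$.
\end{hyp}
\begin{hyp}\label{hyp:pt}
(Parallel trends given the period-one treatment) For each $f\in\{2,...,T-\ell+1\}$, there is a function $m_f$ on $\mathbb R$ such that $E[Y^0_{g,f-1+\ell}-Y^0_{g,f-1}]=m_f(X_g)$ for all $g$.
\end{hyp}
For the groups that enter $\DID_\ell$, Assumption \ref{hyp:pt} follows from dCDH's parallel-trends assumption. We denote the total variation of $m_f$ by $\TV(m_f)$. It is finite if $m_f$ is bounded and monotone, or Lipschitz on a bounded range of treatments. It also allows for jumps, for instance at statutory thresholds.

\section{Target parameter and estimators}\label{sec:est}

\subsection{Event-study effects}

\paragraph{Definition.} As in dCDH, the target is
$$\delta_\ell=\frac1N\sum_{g\in\mathcal A}S_g\delta_{g,\ell},\qquad \delta_{g,\ell}=E[Y_{g,F_g-1+\ell}-Y^0_{g,F_g-1+\ell}].$$
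Their normalized effect divides $\delta_\ell$ by a function of the design, so our results carry over to it.

\paragraph{Estimation.} For $f\in\mathcal F$ and a tolerance $\tau_f\geq 0$, let $\omega_f$ be the function, defined on the controls' period-one treatments, that minimizes $\sum_gC_{g,f}\omega(X_g)^2$ subject to
\begin{equation}\label{eq:prog}
\sum_g\big(A_{g,f}-C_{g,f}\omega(X_g)\big)=0,\qquad
\sup_x\Big|\sum_{g:X_g\le x}\big(A_{g,f}-C_{g,f}\omega(X_g)\big)\Big|\le\tau_f.
\end{equation}
Let $\tmin_f$ be the smallest tolerance for which \eqref{eq:prog} is feasible. For $\tau_f\ge\tmin_f$, this quadratic program has a unique solution. Set
$$w_{g,f}=A_{g,f}-C_{g,f}\omega_f(X_g),\qquad \est=\frac1N\sum_g\sum_{f\in\mathcal F}w_{g,f}Z_{g,f},\qquad W=\sum_{g}\sum_{f\in\mathcal F}w_{g,f}^2\ \ge N.$$
If $\mathcal A=\mathcal A^{\text{ex}}$, then $\tmin_f=0$. Zero tolerance then forces $\omega_f(x)=s_f(\{x\})/n_f(\{x\})$, so that $\est=\DID_\ell$.

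\begin{lem}\label{lem:w}
For all $f\in\mathcal F$ and $\tau_f\ge\tmin_f$:
\begin{enumerate}
\item $\tmin_f\le\max_{I:n_f(I)=0}|s_f(I)|\le\min(2\tmin_f,\kappa)$.
\item If $x$ is the period-one treatment of a control, $|\omega_f(x)|\le\max_{I\ni x}|s_f(I)|/n_f(I)\le2\kappa$. Moreover, $\sum_gC_{g,f}|\omega_f(X_g)|\le\sum_g|A_{g,f}|$.
\item If $\chi(\theta)<\infty$, then $\tau_f=4\theta$ is feasible and gives $\sum_gC_{g,f}\omega_f(X_g)^2\le8\chi(\theta)+2\theta^2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:bias}
Under Assumptions \ref{hyp:na} and \ref{hyp:pt}, $B:=N(E[\est]-\delta_\ell)$ satisfies $|B|\le\sum_{f\in\mathcal F}\tau_f\TV(m_f)$, with the convention $0\times\infty=0$.
\end{lem}
Thus, $\kappa$ controls the largest weight and the smallest feasible tolerance, while $\chi$ controls the variance that comes with a given tolerance.

\subsection{Inference}

\paragraph{Assumptions.} The next two conditions are dCDH's Assumptions 4 and 6. Throughout, $\nu\in(0,1]$ is fixed.
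\begin{hyp}\label{hyp:ind}
(Independent groups) $\bm Y_1,...,\bm Y_G$ are independent.
\end{hyp}
\begin{hyp}\label{hyp:mom}
(Moments) For a constant $K$ and all $(g,t)$, $E|Y_{g,t}|^{2+\nu}\le K$, and the eigenvalues of the covariance matrix of $\bm Y_g$ are at least $1/K$.
\end{hyp}

\paragraph{Confidence interval.} For each $g$, use the design to choose a non-empty set $\mathcal N_g$ of other groups, called its peers. Let $\bar{\bm Y}_g$ and $\bar Z_{g,f}$ be the averages of $\bm Y_{g'}$ and $Z_{g',f}$ over $g'\in\mathcal N_g$. With $z_{1-\alpha/2}$ the usual normal quantile, define
$$\widehat V=\sum_g\Big(\sum_{f\in\mathcal F}w_{g,f}(Z_{g,f}-\bar Z_{g,f})\Big)^2,\qquad
\CI_{1-\alpha}=\Big[\est\pm z_{1-\alpha/2}\widehat V^{1/2}/N\Big].$$
Two choices are of interest. \emph{Cohort peers} share $(X_g,F_g,S_g)$. \emph{Path peers} share $(F_g,S_g)$ and have paths $\bm D_g$ in the same cube of a grid on $\mathbb R^T$, whose mesh satisfies $h_G\to0$ and $Gh_G^T\to\infty$. In both cases, a group that is alone in its class takes all other groups as its peers.

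\paragraph{Finite-sample results.} Let $V$ be the variance of $N\est$, let $w_g=(w_{g,f})_{f\in\mathcal F}$, and let $e_g=\|E[\bm Y_g-\bar{\bm Y}_g]\|^2+1/\#\mathcal N_g$. The bounds below depend on
$$\Lambda=\frac{1+\kappa}{\sqrt W},\qquad \beta=\frac{1}{\sqrt W}\sum_{f\in\mathcal F}\tau_f\TV(m_f),\qquad \mathcal E=\frac1W\sum_g\|w_g\|^2e_g.$$

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{hyp:na}--\ref{hyp:mom} hold. There is a constant $M$, depending only on $(K,T,\nu,\alpha)$, such that for every design, all feasible tolerances and all choices of peers:
\begin{enumerate}
\item $E[(\est-\delta_\ell)^2]^{1/2}\le M(1+\beta)\sqrt W/N\le2M(1+\beta)\Lambda$.
\item $\sup_x\big|\Pr[N(\est-\delta_\ell)/\sqrt V\le x]-\Phi(x)\big|\le M(\Lambda^\nu+\beta)$.
\item $-M(\Lambda^{\nu/3}+\beta)\le\Pr[\delta_\ell\in\CI_{1-\alpha}]-(1-\alpha)\le M(\Lambda^{\nu/3}+\beta+\mathcal E^{1/2})$.
\end{enumerate}
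\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:main}.} Neither the number of cohorts nor their sizes appear in the lower bound on coverage. For $\DID_\ell$, $\beta=0$ whatever the trends. With $\tau_f=\tmin_f$, Lemma \ref{lem:w} gives $\beta\le\Lambda\sum_f\TV(m_f)$. The only condition on the design is then $\Lambda\to0$, and $\Lambda$ can be computed without looking at the outcomes. In Design \ref{des:pairs}, dCDH's variance estimator is identically zero, because all cohorts are singletons, whereas $\Lambda=O(N^{-1/2})$. In Design \ref{des:few}, $\Lambda\to0$ as soon as $n\to\infty$, however slowly. In Design \ref{des:cont}, it is enough that $N\to\infty$ and that, with groups sorted by $X_g$, the largest number of switchers not separated by a control be $o(\sqrt N)$.

\paragraph{Comparison with dCDH's theorem.} Along the realized sequence of designs, dCDH's Assumption 5 requires the following. The period-one treatments shared by groups with different values of $F_g$ are finite in number, and $N\to\infty$. Moreover, whenever the number of groups of $\mathcal A^{\text{ex}}$ with $(X_g,S_g)=(x,s)$ diverges, it is at most a constant times the number of groups that switch last among those with $X_g=x$.

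\begin{cor}\label{cor}
Let $\mathcal A=\mathcal A^{\text{ex}}$ and $\tau_f=0$, and suppose that the assumptions of dCDH's Theorem 1 hold. Then, for almost every sequence of designs:
\begin{enumerate}
\item $\beta=0$ and $\Lambda=O(N^{-1/2})$. With cohort peers, $\widehat V$ differs by $O_P(1)$ from dCDH's estimator of $V$, and all the conclusions of their theorem follow.
\item If $(\bm D_g,\bm Y_g)_{g\geq 1}$ are i.i.d.\ and path peers are used, $\Pr[\delta_\ell\in\CI_{1-\alpha}|\bm D]\to1-\alpha$, whether or not $\bm D_g$ is a function of $(X_g,F_g,S_g)$.
\end{enumerate}
\end{cor}

The condition $\Lambda\to0$ cannot be weakened. Given a design, let $\mathcal P_G(K)$ be the set of distributions of the potential outcomes that satisfy Assumptions \ref{hyp:na}--\ref{hyp:mom} with constant $K$, and such that $\max_f\TV(m_f)\le K$.

\begin{prop}\label{prop:nec}
Take any sequence of designs and $\tau_f=\tmin_f$. The left-hand side in Point 2 of Theorem \ref{thm:main} tends to zero uniformly over $\mathcal P_G(K)$, for every $K$, if and only if $\Lambda\to0$.
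\end{prop}

\section{Designs that allow for valid inference}\label{sec:iff}

\paragraph{Valid intervals.} We now allow for any interval $\mathcal C_G$ computed from the data, and we fix $\alpha<1/2$. The sequence $(\mathcal C_G)$ is \emph{valid} if, for every $K$,
$$\liminf_{G\to\infty}\inf_{P\in\mathcal P_G(K)}P[\delta_\ell\in\mathcal C_G]\ge1-\alpha.$$
The same intervals must work for all $K$, since the researcher does not know that constant. For $r_G>0$, the sequence \emph{has length of order $r_G/N$} if, for every $K$, its length is $O_P(r_G/N)$ uniformly over $\mathcal P_G(K)$.

\begin{thm}\label{thm:iff}
For any sequence of designs with $N\to\infty$ and any positive sequence $(r_G)$, the following are equivalent.
\begin{enumerate}
\item There is a valid sequence of intervals with length of order $r_G/N$.
\item $N=O(r_G^2)$, $\kappa=o(r_G)$, and $\chi(\theta_G)=O(r_G^2)$ for some $\theta_G=o(r_G)$.
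\end{enumerate}
In that case, with $\tau_f=4\theta_G$ and any peers, one such sequence is
\begin{equation}\label{eq:wide}
\Big[\est\pm z_{1-\alpha/2}(\widehat V+r_G^2)^{1/2}/N\Big].
\end{equation}
If moreover $r_G^2=O(W)$, as is always true for $r_G=\sqrt N$, then $N(\est-\delta_\ell)/\sqrt V$ is asymptotically standard normal and $\CI_{1-\alpha}$ itself is such a sequence.
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:iff}.} Taking $r_G=\sqrt N$ yields \eqref{eq:rootN}. Hence, if any method delivers valid inference at the parametric rate, the normal interval around $\est$ does too, with a tolerance that depends on the designs only. The three conditions in Point 2 correspond to three obstacles. The first is the noise in the switchers' own outcomes. The second is that many switchers may rely on a handful of controls, whose rare shocks go undetected, or on no control at all. The third is a shortage of controls at a scale where trends can vary.

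\medskip
Imbalances on a finer scale are harmless. In Design \ref{des:alt}, $\kappa=k/2$ for $k\ge4$, and $\chi(k)\le2N$. The parametric rate is therefore feasible if and only if $k=o(\sqrt N)$. Reaching it requires a positive tolerance, even though all switchers have an exact match, because $\DID_\ell$ has $W=N(1+k)$. In Design \ref{des:few} with $n\to\infty$, the best rate is $n^{-1/2}$, and $\DID_\ell$ attains it.

\paragraph{Trends with no regularity.} dCDH do not link the trends of groups with different period-one treatments. The next result settles that case as well.

\begin{prop}\label{prop:rough}
In the definition of $\mathcal P_G(K)$, replace $\TV(m_f)\le K$ by $\sup|m_f|\le K$, and let $N\to\infty$. Point 1 of Theorem \ref{thm:iff} then holds if and only if $N=O(r_G^2)$ and, for each $f\in\mathcal F$, there is a set $\mathcal X_f$ of period-one treatments of controls, depending on $G$, such that
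$$\sum_{x\notin\mathcal X_f}|s_f(\{x\})|=o(r_G),\qquad \max_{x\in\mathcal X_f}\frac{|s_f(\{x\})|}{n_f(\{x\})}=o(r_G),\qquad\sum_{x\in\mathcal X_f}\frac{s_f(\{x\})^2}{n_f(\{x\})}=O(r_G^2).$$
One can then use \eqref{eq:wide}, with $\omega_f(x)=s_f(\{x\})/n_f(\{x\})$ on $\mathcal X_f$ and $\omega_f(x)=0$ elsewhere.
\end{prop}
Without regularity, dCDH's exact matching is thus rate-optimal in every design, up to trimming. On the other hand, no valid interval then shrinks in Design \ref{des:cont}, so some restriction on $m_f$ is unavoidable there.

\section{Independent and identically distributed groups}\label{sec:iid}

\paragraph{Framework.} Suppose that groups' treatments and potential outcomes are i.i.d., and that $\mathcal A$ is the set of groups whose path $\bm D_g$ falls in a fixed Borel set of positive probability. With $0/0=0$, let
$$\pi_f(x)=E[|A_{g,f}|\,|X_g=x],\qquad c_f(x)=E[C_{g,f}|X_g=x],\qquad\rho_f(x)=\frac{E[A_{g,f}|X_g=x]}{c_f(x)}.$$
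A researcher who knew $m_f$ and $\rho_f$ could compute the doubly-robust estimator
$$\widetilde\delta_\ell=\frac1N\sum_g\sum_f\big(A_{g,f}-C_{g,f}\rho_f(X_g)\big)\big(Z_{g,f}-m_f(X_g)\big).$$

\begin{thm}\label{thm:iid}
In this framework, suppose that Assumptions \ref{hyp:na}, \ref{hyp:pt} and \ref{hyp:mom} hold conditional on $\bm D$, with non-random $K$ and $m_f$. Suppose also that $\TV(m_f)<\infty$ and $E[\pi_f(X_g)^2/c_f(X_g)]<\infty$ for all $f$. With $\tau_f=\tmin_f$ and path peers:
\begin{enumerate}
\item $W=O_P(G)$, and $\Lambda$, $\beta$ and $\mathcal E$ tend to zero in probability.
\item $\Pr[\delta_\ell\in\CI_{1-\alpha}|\bm D]$ tends to $1-\alpha$ in probability.
\item $\est=\widetilde\delta_\ell+o_P(G^{-1/2})$.
\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:iid}.} The distribution of $X_g$ may be discrete, continuous or mixed, and $c_f$ need be neither continuous nor bounded away from zero. Point 3 holds because, when switchers' period-one treatments have a continuous component, the smallest feasible tolerance diverges but remains $o_P(\sqrt G)$. This smooths the weights without creating a first-order bias. Point 3 compares two estimators that use $F_g-1$ as the reference period. Using earlier periods may lower the variance further \citep[see][]{CSX}.

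\appendix
\section{Proofs}

\subsection{Preliminaries}

$M$ denotes constants that depend only on $(K,T,\nu,\alpha)$ and may change from line to line. We use three classical inequalities. In the first two, the $\xi_g$ are independent and centered.
\begin{itemize}
\item \citet[Chapter V]{Petrov}: if $\sum_g E\xi_g^2=1$, then $\sup_x|\Pr[\sum_g\xi_g\le x]-\Phi(x)|\le M\sum_g E|\xi_g|^{2+\nu}$.
\item \citet{vBE}: $E|\sum_g\xi_g|^p\le2\sum_g E|\xi_g|^p$ for $p\in[1,2]$.
\item \citet{HL}: let $y_1,...,y_n\ge0$, and let $y_i^*$ be the largest average of $y$ over a set of consecutive indices containing $i$. For $k>1$, $\sum_i(y_i^*)^k\le M_k\sum_i y_i^k$, where $M_k$ depends on $k$ only.
\end{itemize}

When $f$ is fixed, we drop it from the notation. We let $x_1<...<x_J$ be the distinct values of the $X_g$, $s_j=s(\{x_j\})$, $n_j=n(\{x_j\})$ and $\omega_j=\omega(x_j)$. We identify intervals with sets of consecutive indices, and may take them bounded. With $R_j=\sum_{i\le j}(s_i-n_i\omega_i)$ and $R_0=0$, \eqref{eq:prog} reads $R_J=0$ and $\max_j|R_j|\le\tau$. Summation by parts gives, for any $(\phi_j)$,
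\begin{equation}\label{eq:abel}
\sum_j\phi_j(s_j-n_j\omega_j)=\sum_{j<J}R_j(\phi_j-\phi_{j+1}).
\end{equation}

The lower bounds use the following distributions. Under $P_0$, all potential outcomes of cell $(g,t)$ equal $\zeta_{g,t}$, where the $\zeta_{g,t}$ are i.i.d.\ standard normal. Then $\delta_\ell=0$. Given $f\in\mathcal F$ and a function $\psi$, $P_{f,\psi}$ adds $\psi(X_g)$ to the period-$(f-1+\ell)$ potential outcome of each group $g$ when $d_1=...=d_{f-1+\ell}=X_g$, and changes nothing else. Assumptions \ref{hyp:na}--\ref{hyp:ind} hold, with $m_f=\psi$, $m_{f+\ell}=-\psi$ if $f+\ell\le T-\ell+1$, and all other trends equal to zero. Assumption \ref{hyp:mom} holds with a constant that depends only on $\sup|\psi|$. Among observed outcomes, only those of the date-$f$ controls at period $f-1+\ell$ are shifted. Among the $\delta_{g,\ell}$, only those with $F_g=f$ change. Let $d(\cdot,\cdot)$ be the total variation distance between the laws of the observed data. A shift of a standard normal vector moves its law by at most the norm of the shift, so
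\begin{equation}\label{eq:pert}
N\delta_\ell(P_{f,\psi})=-\sum_js_j\psi(x_j),\qquad d(P_{f,\psi},P_0)^2\le\sum_jn_j\psi(x_j)^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:w}}

\paragraph{Point 1.} Assign each $s_j$ to the first index $i\ge j$ with $n_i>0$, or to the last index with $n_i>0$ if there is none. Let $n_i\omega_i$ be the total assigned to $i$. Then $R_J=0$, and each non-zero $R_j$ equals $\pm s(I)$ for an interval with $n(I)=0$. This proves the first inequality. Conversely, if $n(I)=0$, then for any feasible weights $s(I)$ is a difference of two $R_j$, so $|s(I)|\le2\tmin$. Finally, $|s(I)|\le\kappa$ by definition.

\paragraph{Point 2.} The constraints are linear, so the problem of minimizing $\frac12\sum_j n_j\omega_j^2$ has Kuhn--Tucker multipliers. Let $\gamma_j$ be the net multiplier on $R_j$. For $j<J$, $\gamma_j>0$ implies $R_j=\tau$, and $\gamma_j<0$ implies $R_j=-\tau$. Stationarity gives $\omega_j=\sum_{i\ge j}\gamma_i$ when $n_j>0$. We use this formula to define $\omega_j$ when $n_j=0$. Then
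\begin{equation}\label{eq:kkt}
\omega_j>\omega_{j+1}\ \Rightarrow\ R_j=\tau,\qquad\omega_j<\omega_{j+1}\ \Rightarrow\ R_j=-\tau.
\end{equation}
Take $j$ with $n_j>0$ and $\omega_j>0$. Let $I=[j_0,j_1]$ be the largest interval containing $j$ on which $\omega_i\ge\omega_j$. By \eqref{eq:kkt} and $R_0=R_J=0$, we have $R_{j_1}\ge0\ge R_{j_0-1}$. Hence $s(I)\ge\sum_{i\in I}n_i\omega_i\ge\omega_jn(I)$. The case $\omega_j<0$ is symmetric. As $n(I)\ge1$, $|s(I)|/n(I)\le2\kappa$.

Next, \eqref{eq:abel} and \eqref{eq:kkt} show that for any non-decreasing function $\phi$,
\begin{equation}\label{eq:mono}
\sum_j\phi(\omega_j)(s_j-n_j\omega_j)=\tau\sum_{j<J}|\phi(\omega_{j+1})-\phi(\omega_j)|.
\end{equation}
Taking for $\phi$ the sign function yields $\sum_j n_j|\omega_j|\le\sum_j|s_j|\le\sum_g|A_{g}|$.

\paragraph{Point 3.} Starting from the left, close a block at the first index where the sum of the $s_j$ in that block exceeds $\theta$ in absolute value, and then open a new block. This leaves a possibly empty remainder $I_*$, whose partial sums are all at most $\theta$ in absolute value.

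Let $I$ be a block with last index $j_1$. If $|s(I)|\le2\theta$, set $I'=I$. Otherwise, set $I'=\{j_1\}$, and note that $|s_{j_1}|\ge|s(I)|-\theta$. In both cases, $|s(I')|>\theta$ and $|s(I)|\le2|s(I')|$. Since $\chi(\theta)<\infty$, $n(I')>0$. Spread $s(I)$ evenly over the controls in $I'$. The resulting $R_j$ vanish at the end of each block, and are at most $3\theta$ in absolute value everywhere. The $I'$ are disjoint, so the squared weights sum to $\sum_I s(I)^2/n(I')\le4\chi(\theta)$.

Now add weights that spread $s(I_*)$ evenly over all controls. This makes $R_J=0$ and moves each $R_j$ by at most $\theta$. The squares of the added weights sum to at most $\theta^2$. We obtain weights that satisfy \eqref{eq:prog} with $\tau=4\theta$, and whose squares sum to at most $8\chi(\theta)+2\theta^2$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

By Assumptions \ref{hyp:na} and \ref{hyp:pt}, $E[Z_{g,f}]$ equals $m_f(X_g)$ for the controls of date $f$, and $m_f(X_g)+\delta_{g,\ell}$ for its switchers. Thus $B=\sum_f\sum_gw_{g,f}m_f(X_g)$. Apply \eqref{eq:abel} with $\phi_j=m_f(x_j)$. Note that Assumption \ref{hyp:pt} is only used for groups with $w_g\neq0$. \qed

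\subsection{Proof of Theorem \ref{thm:main}}

Let $Z_g=(Z_{g,f})_{f\in\mathcal F}$ and $\bar Z_g=(\bar Z_{g,f})_{f\in\mathcal F}$. The coordinates of $Z_g$ are linearly independent linear forms in $\bm Y_g$, because their last periods differ. By Assumption \ref{hyp:mom}, for every vector $v$ and every $g$,
\begin{equation}\label{eq:mom}
\|v\|^2/M\le\text{Var}(v'Z_g)\le M\|v\|^2,\qquad E|v'Z_g|^{2+\nu}\le M\|v\|^{2+\nu}.
\end{equation}
Let $\xi_g=w_g'(Z_g-EZ_g)$. Then $N(\est-\delta_\ell)=\sum_g\xi_g+B$, and $W/M\le V\le MW$. By Lemmas \ref{lem:w} and \ref{lem:bias},
\begin{equation}\label{eq:only}
\max_{g,f}|w_{g,f}|\le2\Lambda\sqrt W,\qquad|B|\le\beta\sqrt W.
\end{equation}

\paragraph{Point 1.} The mean squared error is $(V+B^2)/N^2$, which gives the first inequality. Point 2 of Lemma \ref{lem:w} gives $W\le(1+2\kappa)N$, which gives the second.

\paragraph{Point 2.} By \eqref{eq:mom} and \eqref{eq:only}, $\sum_gE|\xi_g|^{2+\nu}\le M\Lambda^\nu V^{1+\nu/2}$. The Berry--Esseen inequality applied to $\sum_g\xi_g/\sqrt V$ gives the term $M\Lambda^\nu$. The shift by $B/\sqrt V$ adds at most $M\beta$.

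\paragraph{Point 3.} We may assume that $\Lambda\le1$. Let $b_g=w_g'E[Z_g-\bar Z_g]$ and $\eta_g=w_g'(\bar Z_g-E\bar Z_g)$. Then
$$\widehat V=\sum_g\xi_g^2+2\sum_g\xi_g(b_g-\eta_g)+Q,\qquad Q:=\sum_g(b_g-\eta_g)^2\ge0.$$
By \eqref{eq:mom} and independence, $E\eta_g^2\le M\|w_g\|^2/\#\mathcal N_g$. Hence $E[Q]=\sum_g(b_g^2+E\eta_g^2)\le MW\mathcal E$. Also, $\mathcal E\le M$ by Assumption \ref{hyp:mom}.

Write $\eta_g=\sum_{g'\ne g}\eta_{gg'}$, where $\eta_{gg'}$ is a centered function of $\bm Y_{g'}$. The products $\xi_g\eta_{gg'}$ are centered, and those attached to different unordered pairs $\{g,g'\}$ are uncorrelated. Therefore,
$$E\Big[\Big(\sum_g\xi_g\eta_g\Big)^2\Big]\le2\sum_gE[\xi_g^2]E[\eta_g^2],\qquad E\Big[\Big(\sum_g\xi_gb_g\Big)^2\Big]=\sum_gE[\xi_g^2]b_g^2.$$
Since $\max_g E[\xi_g^2]\le M\Lambda^2V$, both quantities are at most $M\Lambda^2V^2$. By the von Bahr--Esseen inequality, $E|\sum_g\xi_g^2-V|^{1+\nu/2}\le M\Lambda^\nu V^{1+\nu/2}$. With $\eps=\Lambda^{\nu/3}$, Markov's inequality gives
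$$\Pr\big[|\widehat V-Q-V|>\eps V\big]\le M\big(\Lambda^\nu\eps^{-1-\nu/2}+\Lambda^2\eps^{-2}\big)\le M\eps,\qquad\Pr\big[Q>\mathcal E^{1/2}V\big]\le M\mathcal E^{1/2}.$$
Thus $\widehat V\ge(1-\eps)V$ except with probability $M\eps$, and $\widehat V\le(1+\eps+\mathcal E^{1/2})V$ except with probability $M(\eps+\mathcal E^{1/2})$. Both inequalities now follow from Point 2, because $\Phi$ is Lipschitz and $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$. \qed

\medskip
The proofs of Points 2 and 3 use no property of the weights other than \eqref{eq:only}. The last one also shows that $E[\widehat V]=V+E[Q]\le MW$.

\subsection{Proof of Corollary \ref{cor}}

We start with a lemma that is also used for Theorem \ref{thm:iid}.
\begin{lem}\label{lem:peers}
Suppose that $(\bm D_g,\bm Y_g)_{g\geq 1}$ are i.i.d.\ and that $\mu(\bm D_g):=E[\bm Y_g|\bm D_g]$ is bounded. With path peers, $G^{-1}\sum_ge_g\to0$ almost surely.
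\end{lem}
\textit{Proof.} For any $L>0$, the groups with $\bm D_g\in[-L,L]^T$ occupy $O(h_G^{-T})=o(G)$ classes. The limiting share of the other groups is small when $L$ is large. Hence there are $o(G)$ non-empty classes almost surely. It follows that $o(G)$ groups are alone in their class, and that $\sum_g1/\#\mathcal N_g=o(G)$.

Given $\eps>0$, take a continuous and compactly supported $\phi$ with $E\|(\mu-\phi)(\bm D_g)\|\le\eps$. Leave-one-out averaging within a class is doubly stochastic, and $\phi$ is uniformly continuous. Therefore,
$$\sum_g\|E[\bm Y_g-\bar{\bm Y}_g|\bm D]\|\le2\sum_g\|(\mu-\phi)(\bm D_g)\|+o(G)\le2\eps G+o(G)$$
almost surely. Since $\eps$ is arbitrary and $\mu$ is bounded, the result follows. \qed

\paragraph{Point 1.} Groups with $w_g\ne0$ are covered by dCDH's parallel-trends assumption, so Theorem \ref{thm:main} applies with $\beta=0$. For each of the finitely many relevant pairs $(x,s)$, the number of groups of $\mathcal A^{\text{ex}}$ with $(X_g,S_g)=(x,s)$ is non-decreasing in $G$. It is thus either bounded, or at most a constant times the number of last switchers at $x$. Those last switchers are controls for all groups of $\mathcal A^{\text{ex}}$ at $x$. Hence $|s_f(\{x\})|\le Ln_f(\{x\})$ for all $(f,x)$, for some $L$ that does not depend on $G$. So $\kappa\le L$ and $\Lambda=O(N^{-1/2})$.

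Let $U_g=w_g'Z_g$. dCDH estimate $V$ by the sum of the squared deviations of the $U_g$ from their cohort means. Since $w_g$ is constant within cohorts, a cohort of size $n\ge2$ contributes to $\widehat V$ its sum of squared deviations times $n^2/(n-1)^2$. The weights are bounded and finitely many cohorts have $w_g\ne0$. The expected absolute difference between the two estimators is therefore $O(1)=o(V)$. Finally, if groups are i.i.d.\ and $\bm D_g$ is a function of the cohort, then $E[\bm Y_g|\bm D]$ is constant within cohorts and $\mathcal E=O(1/N)$. The conclusions of dCDH's theorem follow from Theorem \ref{thm:main} and the bounds on $\widehat V$ in its proof.

\paragraph{Point 2.} A value of $X_g$ shared by two groups is almost surely an atom. So once $\mathcal A^{\text{ex}}$ is non-empty, it contains all groups with some value of $(X_g,F_g)$ that has positive probability, and $\liminf N/G>0$. The function $\mu$ is bounded under dCDH's moment condition. As the weights are bounded, Lemma \ref{lem:peers} gives $\mathcal E\to0$, and Theorem \ref{thm:main} concludes. \qed

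\subsection{Proof of Proposition \ref{prop:nec}}

Sufficiency follows from Theorem \ref{thm:main}, since $\beta\le TK\Lambda$.

For necessity, first multiply all outcomes of group $g$ under $P_0$ by $\sigma_g>0$, where the $\sigma_g^2$ are i.i.d.\ uniform on $\{1/2,3/2\}$ and independent of the $\zeta_{g,t}$. Let $v_g=E[\xi_g^2]/V$. Given the $\sigma_g$, the standardized estimator is centered normal with variance $\sum_g\sigma_g^2v_g\le3/2$. Its eighth moment is thus bounded, and its fourth moment is $3+\frac34\sum_gv_g^2$. Asymptotic normality forces $\max_gv_g\to0$. By \eqref{eq:mom}, $\max_{g,f}|w_{g,f}|=o(\sqrt W)$.

Second, take $(f,I)$ maximizing $|s_f(I)|$ subject to $n_f(I)=0$, and let $\psi$ be the indicator of $I$. By \eqref{eq:pert}, under $P_{f,\psi}$ the standardized estimator is normal with mean $s_f(I)/\sqrt V$ and variance one. That mean must vanish, so $\max_f\tmin_f=o(\sqrt W)$ by Lemma \ref{lem:w}.

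Finally, \eqref{eq:prog} implies that $|s_f(I)|\le n_f(I)\max_g|w_{g,f}|+2\tmin_f$ for all $I$. As $\max_{g,f}|w_{g,f}|\ge1$, we get $1+\kappa\le2\max_{g,f}|w_{g,f}|+2\max_f\tmin_f=o(\sqrt W)$. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

We write $r$ for $r_G$.

\paragraph{Point 2 implies Point 1.} Note that $r\to\infty$. With $\tau_f=4\theta_G$, Lemmas \ref{lem:w} and \ref{lem:bias} give, for each $K$,
\begin{equation}\label{eq:suff}
W=O(r^2),\qquad\max_{g,f}|w_{g,f}|=o(r),\qquad\sup_{\mathcal P_G(K)}|B|=o(r).
\end{equation}
We only use \eqref{eq:suff} in what follows. As $E[\widehat V]\le MW$, \eqref{eq:wide} has length of order $r/N$. It is enough to check validity along subsequences where $W/r^2$ converges. If the limit is zero, then $V+B^2=o(r^2)$ uniformly, and the coverage of \eqref{eq:wide} tends to one. If the limit is positive, \eqref{eq:only} holds with sequences $\Lambda$ and $\beta$ that tend to zero. Points 2 and 3 of Theorem \ref{thm:main} then give asymptotic normality and the validity of $\CI_{1-\alpha}$, which is contained in \eqref{eq:wide}. When $r^2=O(W)$, only the second case occurs, which proves the last claim of the theorem.

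\paragraph{Point 1 implies Point 2.} Let $q=(1-2\alpha)/3$. Choose $L$ such that, for large $G$, the length of $\mathcal C_G$ is strictly below $Lr/N$ with $P_0$-probability at least $1-q$. We claim that for each $K$ and all large $G$,
\begin{equation}\label{eq:star}
P\in\mathcal P_G(K)\ \text{ and }\ d(P,P_0)\le q\quad\Longrightarrow\quad N|\delta_\ell(P)|<Lr.
\end{equation}
Indeed, under $P_0$, the events $\{0\in\mathcal C_G\}$, $\{\delta_\ell(P)\in\mathcal C_G\}$ and $\{\text{length}<Lr/N\}$ fail with probabilities at most $\alpha+o(1)$, $\alpha+q+o(1)$ and $q$, uniformly in such $P$. Since $2\alpha+2q<1$, the three events intersect. Importantly, $L$ does not depend on $K$.

\medskip
\textit{(i) $N=O(r^2)$.} Starting from $P_0$, add $S_gq/\sqrt N$ to the period-$(F_g-1+\ell)$ potential outcomes of each $g\in\mathcal A$, for all paths that have left the status quo by then. The data are shifted by a vector of norm $q$, and $N\delta_\ell=q\sqrt N$. By \eqref{eq:star}, $q\sqrt N<Lr$ for large $G$.

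\medskip
\textit{(ii) $\kappa=o(r)$.} Otherwise, there are $\eps>0$ and infinitely many $G$ for which some $(f,I)$ satisfies $|s_f(I)|\ge\eps r(1+n_f(I))$. Let $p=q/(1+n_f(I))$ and $\psi(x)=Lr\ind{x\in I}/s_f(I)$. Define $P$ like $P_{f,\psi}$, but multiply the shift of each group by an independent Bernoulli$(p)$ variable divided by $p$. Expectations are as under $P_{f,\psi}$, so $N|\delta_\ell(P)|=Lr$. The shifts are bounded by $L/(q\eps)$, the covariance matrices dominate the identity, and $\TV(\psi)\le2L/\eps$. Thus $P\in\mathcal P_G(K)$ for a fixed $K$. The data differ from those under $P_0$ only if one of the $n_f(I)$ controls in $I$ receives a shift. Hence $d(P,P_0)\le pn_f(I)\le q$, contradicting \eqref{eq:star}.

\medskip
\textit{(iii) The condition on $\chi$.} Fix $\eps>0$. By (ii), for large $G$ every interval with $|s_f(I)|>\eps r$ contains a control, so $\bar\chi:=\chi(\eps r)$ is finite. Suppose that $\bar\chi>(Lr/q)^2$ for infinitely many $G$. Take $(f,\mathcal I)$ attaining $\bar\chi$, and let
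$$\psi(x)=\frac{Lr}{\bar\chi}\sum_{I\in\mathcal I}\frac{s_f(I)}{n_f(I)}\ind{x\in I}.$$
By \eqref{eq:pert}, $N|\delta_\ell(P_{f,\psi})|=Lr$ and $d(P_{f,\psi},P_0)^2\le(Lr)^2/\bar\chi<q^2$. Since $|s_f(I)|>\eps r$ on $\mathcal I$,
$$\sup|\psi|\le\TV(\psi)\le\frac{2Lr}{\bar\chi}\sum_{I\in\mathcal I}\frac{|s_f(I)|}{n_f(I)}\le\frac{2Lr}{\bar\chi}\times\frac{\bar\chi}{\eps r}=\frac{2L}{\eps}.$$
So $P_{f,\psi}\in\mathcal P_G(K)$ for a fixed $K$, contradicting \eqref{eq:star}. Thus, for every $\eps>0$, $\chi(\eps r)\le(Lr/q)^2$ for all large $G$. This bound does not involve $\eps$, so it also holds along a sequence $\eps_G$ that tends to zero slowly enough. Take $\theta_G=\eps_Gr$. \qed

\subsection{Proof of Proposition \ref{prop:rough}}

With the stated weights, $|B|\le K\sum_f\sum_{x\notin\mathcal X_f}|s_f(\{x\})|$. So \eqref{eq:suff} holds, which proves sufficiency.

For necessity, \eqref{eq:star} and steps (i) and (ii) above are unchanged, because the trends used there are bounded. Step (ii) gives the condition on the maximum, whatever the sets $\mathcal X_f$. Now fix $f$ and $u>0$. Let $\lambda=q^2/(Lr)$ and $\mathcal X_f=\{x_j:n_j>0,\ \lambda|s_j|\le un_j\}$. Set $\psi(x_j)=\lambda s_j/n_j$ on $\mathcal X_f$, $\psi(x_j)=u\,\text{sign}(s_j)$ at the other $x_j$, and $\psi=0$ elsewhere. Then $|\psi|\le u$ and $n_j\psi(x_j)^2\le\lambda s_j\psi(x_j)$ for all $j$.

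If $\sum_js_j\psi(x_j)\ge Lr$, scale $\psi$ down until equality holds. The two inequalities above are preserved, so $\sum_jn_j\psi(x_j)^2\le\lambda Lr=q^2$. For large $G$, this contradicts \eqref{eq:pert} and \eqref{eq:star}. Hence, for large $G$,
$$\lambda\sum_{x_j\in\mathcal X_f}\frac{s_j^2}{n_j}+u\sum_{x_j\notin\mathcal X_f}|s_j|<Lr.$$
The first sum is at most $(Lr/q)^2$, and the second is at most $Lr/u$. Let $u$ tend to infinity slowly enough with $G$. \qed

\subsection{Proof of Theorem \ref{thm:iid}}

With probability tending to one, $N/G$ is bounded away from zero, $\mathcal F=\{f:E[\pi_f(X_g)]>0\}$, and Design Restriction \ref{dr} holds. We set the weights to zero if that restriction fails. Fix such a date $f$. Note that $c(X_g)>0$ almost surely on $\{\pi(X_g)>0\}$.

\paragraph{Step 1: runs of switchers.} Sort the groups by $X_g$, breaking ties with independent variables $\vartheta_g$, uniform on $[0,1]$. The $n$ controls cut the list into runs $0,...,n$. For a Borel set $H$, let $L^H_i$ be the number of switchers with $X_g\in H$ in run $i$. We show that for $k\in\{2,3\}$ and $G\ge6$,
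\begin{equation}\label{eq:runs}
E\Big[\sum_i(L_i^H)^k\Big]\le MG\,E\big[(\pi+\pi^k/c^{k-1})(X_g)\ind{X_g\in H}\big].
\end{equation}
Let $\Psi(x,y)=\Pr[C_g=1,X_g<x]+y\Pr[C_g=1,X_g=x]$ and $u_g=\Psi(X_g,\vartheta_g)$. The measure $\Pr[C_g=1,u_g\in\cdot\,]$ is the Lebesgue measure on $[0,E[C_g]]$. The measure $\Pr[A_g\ne0,X_g\in H,u_g\in\cdot\,]$ therefore has density
$$\varrho(u)=E[(\pi/c)(X_g)\ind{X_g\in H}\,|\,C_g=1,u_g=u]$$
on that interval. By Jensen's inequality, $\int\varrho^k\le E[(\pi^k/c^{k-1})(X_g)\ind{X_g\in H}]$.

Given $k$ switchers at $u_1,...,u_k$, any other group is a control lying between the first and the last of them with probability $\max_iu_i-\min_iu_i$. So the expected number of ordered $k$-tuples of distinct switchers of $H$ that share a run is at most
$$G^k\int\prod_{i=1}^k\varrho(u_i)\,e^{-(G-k)(\max_iu_i-\min_iu_i)}\,du_1\cdots du_k\le MG\int\varrho^k.$$
The inequality uses $\prod_i\varrho(u_i)\le k^{-1}\sum_i\varrho(u_i)^k$, and the fact that the exponential integrates to at most $M(G-k)^{1-k}$ over any $k-1$ coordinates. Since $L^k\le M[L+L(L-1)\cdots(L-k+1)]$ for all integers $L\ge0$, \eqref{eq:runs} follows.

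\paragraph{Step 2: Points 1 and 2.} Let $H=\{\pi\le vc\}$ for some $v\ge1$, and write $L_i'=L_i^H$ and $L_i''=L_i^{\mathbb R\setminus H}$. By \eqref{eq:runs} and dominated convergence,
$$E\Big[\sum_i(L_i')^3\Big]\le Mv^2G,\qquad E\Big[\sum_i(L_i'')^2\Big]\le\eps_vG,\qquad\text{where }\lim_{v\to\infty}\eps_v=0.$$
An interval $I$ meets at most $1+n(I)$ runs, so $|s(I)|/(1+n(I))\le\max_iL_i'+\max_iL_i''$. As $v$ is arbitrary and there are finitely many dates, $\kappa=o_P(\sqrt G)$. Hence $\Lambda$ and $\beta$ tend to zero in probability.

If $I$ contains the controls of ranks $i_0$ to $i_1$, its switchers belong to runs $i_0-1$ to $i_1$. By Point 2 of Lemma \ref{lem:w}, the weight of the $i$th control is thus at most $y_i^*+z_i^*$ in absolute value, where $y_i=L_{i-1}'+L_i'$ and $z_i=L_{i-1}''+L_i''$. For $y,z\ge0$ and $u>0$, $(y+z)^2\ind{y+z>u}\le8y^3/u+4z^2$. By the Hardy--Littlewood inequality, for $u\ge1$, $G^{-1}E[\sum_gw_{g,f}^2\ind{|w_{g,f}|>u}]\le M(v^2/u+\eps_v)$. Therefore,
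\begin{equation}\label{eq:ui}
\lim_{u\to\infty}\sup_{G\ge6}\frac1GE\Big[\sum_gw_{g,f}^2\ind{|w_{g,f}|>u}\Big]=0.
\end{equation}
In particular, $W=O_P(G)$. The $e_g$ are bounded, so \eqref{eq:ui} and Lemma \ref{lem:peers} give $\mathcal E=o_P(1)$. This proves Point 1, and Point 2 follows from Theorem \ref{thm:main}.

\paragraph{Step 3: reduction of Point 3.} Let $\langle\phi,\phi'\rangle=G^{-1}\sum_gC_g\phi(X_g)\phi'(X_g)$. Given $\bm D$, $N(\est-\widetilde\delta_\ell)$ has mean $B=o_P(\sqrt G)$. By \eqref{eq:mom}, its variance is at most $MG$ times the sum over dates of $\langle\omega-\rho,\omega-\rho\rangle$. It is therefore enough to show that
\begin{equation}\label{eq:two}
\langle\omega-\rho,\rho\rangle=o_P(1)\qquad\text{and}\qquad\langle\omega-\rho,\omega\rangle\le o_P(1).
\end{equation}
For a step function $\phi$, \eqref{eq:abel} gives $|\langle\omega,\phi\rangle-G^{-1}\sum_gA_g\phi(X_g)|\le\kappa\TV(\phi)/G$. By the law of large numbers, $\langle\omega-\rho,\phi\rangle=o_P(1)$. We have $\langle\omega,\omega\rangle=O_P(1)$ and $E[C_g\rho(X_g)^2]<\infty$, and $E[C_g(\rho-\phi)(X_g)^2]$ can be made arbitrarily small by the choice of $\phi$. The first part of \eqref{eq:two} follows.

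For the second part, extend $\omega$ to all the $x_j$ as in \eqref{eq:kkt}, and let $\omega^u$ be its truncation to $[-u,u]$. Let $\upsilon_g=A_g-C_g\rho(X_g)$. Since $\omega\omega^u\ge0$, \eqref{eq:mono} yields
\begin{equation}\label{eq:trunc}
\tmin\sum_{j<J}|\omega^u_{j+1}-\omega^u_j|\le uG,\qquad G\langle\omega-\rho,\omega^u\rangle\le\sum_g\upsilon_g\omega^u(X_g).
\end{equation}
In view of \eqref{eq:ui}, it remains to show that the last sum is $o_P(G)$ for each fixed $u$.

\paragraph{Step 4: the truncated weights vary slowly.} Let $\Gamma$ be the total variation of $\omega^u$ along the sorted groups with $\pi(X_g)>0$. We claim that $\Gamma=o_P(G)$. If the law of $X_g$ is purely atomic on $\{\pi>0\}$, those groups take $o(G)$ distinct values almost surely, and the claim holds.

Otherwise, there are a sign $\sigma$, a number $\eps>0$ and a set $H$ with no atom and probability $p>0$, on which $\Pr[A_g=\sigma|X_g]\ge\eps$. Fix an integer $k\ge1$, and take a finite union of intervals $H'$ such that $\Pr[X_g\in H\triangle H']\le p/(4k)$. Cut the sorted list of all groups into windows of $k$ consecutive groups. At least $(3p/4-o_P(1))G/k$ windows lie in $H'$, and at most $(p/4+o_P(1))G/k$ of them meet $H'\setminus H$. So the number of windows lying in $H$ diverges in probability. Given the $(X_g,\vartheta_g)$, each of them has $A_g=\sigma$ throughout with probability at least $\eps^k$, independently of the others. Values in $H$ are almost surely not shared, so such a window spans an interval with $|s(I)|=k$ and $n(I)=0$. By Lemma \ref{lem:w}, $\tmin\ge k/2$ with probability tending to one. As $k$ is arbitrary, \eqref{eq:trunc} proves the claim.

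\paragraph{Step 5: conclusion.} Given the $(X_g,\vartheta_g)$, the $\upsilon_g$ are independent and centered. They vanish if $\pi(X_g)=0$, and $E[\upsilon_g^2]<\infty$. Cut the sorted groups with $\pi(X_g)>0$ into windows $\mathcal W$ of size $k$, the last one possibly shorter. The squared oscillations of $\omega^u$ over those windows sum to at most $2u\Gamma$. By the Cauchy--Schwarz inequality,
$$\Big|\sum_g\upsilon_g\omega^u(X_g)\Big|\le u\sum_{\mathcal W}\Big|\sum_{g\in\mathcal W}\upsilon_g\Big|+\Big(2u\Gamma k\sum_g\upsilon_g^2\Big)^{1/2}.$$
The expectation of the first term is at most $u\{(G/k+1)GE[\upsilon_g^2]\}^{1/2}$. The second term is $o_P(G)$ by Step 4. Since $k$ is arbitrary, the left-hand side is $o_P(G)$. This proves \eqref{eq:two}, and Point 3. \qed

\end{document}
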